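\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\fnp}{\mathrm{FNP}}
\newcommand{\risk}{\mathrm{risk}}

\title{The Price of Sequential Multiple Testing under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

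\begin{abstract}
For independent test statistics, online FDR control is known to reach the same selection boundary, $r=\beta$, as static testing in the sparse normal mixture model. We determine the online boundary when the noise is a stationary Gaussian sequence with unit variance and spectral density $f$. It is $\beta$ times the geometric mean of $f$, whereas the static boundary is $\beta$ times the harmonic mean. Hence, if $\log f$ is integrable, testing online has a first-order cost unless the noise is white. The online boundary is attained by one procedure that knows neither $f$, nor the signal parameters, nor the horizon. This procedure controls the FDR at all times, in finite samples, for all means and under every Gaussian correlation structure. It succeeds in a region where LORD, LOND and the static Benjamini--Hochberg method all fail. A randomized version attains the boundary in every arrival order. For smooth positive $f$ we obtain the exact limiting risk at the boundary. We also find the boundary for every fixed decision delay, and for invertible linear processes with generalized Gaussian innovations.
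\end{abstract}

\section{Introduction}

In online multiple testing, null hypotheses $\bbH_1,\bbH_2,\dots$ are presented one at a time, and each must be accepted or rejected before the next is seen \citep{foster,jm15,jm18}. How much power does this constraint cost? \citet{chen} gave an answer for independent statistics. If a fraction $n^{-\beta}$ of the first $n$ normal statistics have mean $\sqrt{2r\log n}$, then the LORD method separates signals from nulls as soon as $r>\beta$, and static methods need the same condition. To first order, the constraint is free.

Statistics that arrive in a stream are often serially correlated, and we show that the answer is then different. Let the noise be stationary Gaussian with unit variance and spectral density $f$. The three classical means of $f$ give three thresholds.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
LORD, LOND, Benjamini--Hochberg (BH) & fail below & $r=\beta\cdot\frac1{2\pi}\int f=\beta$\\
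best online procedure & has boundary & $r=\beta\cdot\exp\big(\frac1{2\pi}\int\log f\big)$\\
best static procedure & has boundary & $r=\beta\cdot\big(\frac1{2\pi}\int 1/f\big)^{-1}$
\end{tabular}
\end{center}
The middle line is our main result. When $\log f$ is integrable and the noise is not white, the three thresholds are distinct.

The geometric mean is the error in predicting the noise from its past, so the natural idea is to test prediction residuals. The difficulty lies in doing this with FDR control. The predictor is unknown. Even if it were known, the residual at a true null would be shifted by earlier signals, including those too weak to be found, so it would not give a valid P-value. We use residuals only to distribute the error budget, in a way that an isoperimetric inequality shows to be valid whatever the means and the correlations. The resulting procedure needs no knowledge of the correlations, and asymptotically it gains as much from them as an online procedure that knows them.

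\subsection{The risk of a procedure with delay}

We observe $X_i=\theta_i+Z_i$ for $i\ge1$, where $Z=(Z_i)$ is noise, and test $\bbH_i:\theta_i\le0$. An index with $\theta_i>0$ is a \emph{signal}, and $\cF_n$ is the set of signals in $[n]=\{1,\dots,n\}$.

A procedure has \emph{delay} $d\in\{0,1,2,\dots\}$ if its decision on $\bbH_i$ is a function of $X_1,\dots,X_{i+d}$ and, possibly, of independent random numbers. It is \emph{online} if $d=0$. We write $d=\infty$ for \emph{static} procedures, which are given $n$ and decide on $\bbH_1,\dots,\bbH_n$ after seeing $X_1,\dots,X_n$. Let $\cR_n$ be the set of rejections in $[n]$ and $D(n)=|\cR_n|$, with $D(0)=0$. With $0/0=0$, the false discovery and false non-discovery proportions are
\[
\fdp_n=\frac{|\cR_n\setminus\cF_n|}{|\cR_n|},\qquad
\fnp_n=\frac{|\cF_n\setminus\cR_n|}{|\cF_n|}.
\]
Their expectations are $\fdr_n$ and $\fnr_n$. Following \citet{chen}, we set $\risk_n=\fdr_n+\fnr_n$. Rejecting nothing gives a risk of at most 1.

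\subsection{More related work}

For independent statistics and static testing, \citet{ac17} locate the boundary $r=\beta$ for threshold procedures, \citet{rabinovich} give rates, and \citet{acr} obtain the exact minimax risk at the boundary over all procedures.

The closest work under dependence is also static. \citet{hall} show that correlation helps in detecting sparse signals, and the harmonic mean of $f$ appears in their boundary for testing the global null. For a known sparse precision matrix, the boundary for recovery in Hamming loss is governed by the diagonal of that matrix \citep{ji,jinke}. The last line of our table is the analog of these results, and we include it as a benchmark. \citet{fithian} obtain finite-sample static FDR control when the correlation is known. When it is unknown, BH itself can exceed its level for two-sided Gaussian tests \citep{dobriban,lei26}.

Work on online testing under dependence has concentrated on validity. \citet{zrnic21} treat local and positive dependence, and \citet{rebjock} treat anomaly detection in time series. Reshaped LOND \citep{jm15,zrnic21} and e-LOND \citep{xu} are valid under arbitrary dependence. Proposition~\ref{prp:others} shows that, if $1/f$ is integrable, no method with that guarantee for the marginal P-values can improve on $r=\beta$. Delayed decisions are studied by \citet{fisher} and \citet{fischer}, and regret in bursty streams by \citet{hao}. We know of no earlier determination of the online selection boundary under dependence.

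Several ingredients are borrowed. Our rejection rule and its randomization are those of e-LOND \citep{xu}, whose control of the expected supremum of the FDP is due to \citet{fischer}. We apply it to compound e-values \citep{ignatiadis}, and it is the construction of these that is new. It relies on a safety margin, an idea related to propose-test-release in differential privacy \citep{dwork} and to locally simultaneous inference \citep{zrnic24}. Our lower bound uses a familiar reduction to testing one coordinate; compare \citet{ji} and \citet{acr}. In communication theory, a geometric mean plays a similar role for decision-feedback receivers \citep{price}.

\subsection{Content}

Section~\ref{sec:methods} defines the procedure and states its FDR guarantee. Section~\ref{sec:models} introduces two models of stationary noise. Section~\ref{sec:performance} gives the lower bound, the matching upper bounds, and the comparison with existing methods. Section~\ref{sec:proofs} contains the proofs.

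\section{Methods}\label{sec:methods}

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and let $\Lambda_\kappa$ be the distribution function with density $e^{-|x|/\kappa}/(2\kappa)$. The procedure takes as input a level $q\in(0,1)$, a delay $d$, and a reference distribution $\Psi$, equal to $\Phi$ or to some $\Lambda_\kappa$. For online testing with Gaussian noise, $d=0$ and $\Psi=\Phi$.

\subsection{The LONA method}

A \emph{filter} is a summable real sequence $a=(a_k)_{k\in\mathbb Z}$ with $a_k=0$ for $k<-d$. We write $\|a\|=\sum_k|a_k|$ and
\[
Y_j^a=\sum_k a_kX_{j-k},\qquad N_i^a(t)=\#\{j\in[i]:Y_j^a\ge t\}.
\]
Here $X_j$ is read as 0 for $j\le0$, and also for $j>n$ in the static case. We think of $N_i^a(t)$ as the number of alarms that the filter has raised by time $i$. Let
\[
\lambda(k)=\frac1{2k(1+\log k)^2}\quad(k\ge1),\qquad K(u,x)=\frac{\Psi(u-x)}{\Psi(-x)}.
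\]
The sequence $\lambda$ is decreasing and its sum is at most 1. A \emph{detector} $\chi=(a,t,u,x)$ consists of a filter and three positive numbers. Its evidence against $\bbH_i$ is
\begin{equation}\label{evidence}
E_i(\chi)=
\begin{cases}
K(u,x)\,\lambda\big(N_i^a(t)\big)&\text{if } X_i\ge x\text{ and }Y_i^a\ge t+2u\|a\|,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Thus the weights $\lambda(k)$ are indexed by alarms rather than by time. An alarm may use its weight only if it clears the threshold by the margin $2u\|a\|$.

To adapt to the noise and the signals, we average over detectors. Let $\cC_m$ be the set of detectors such that $a_k=0$ for $|k|>m$, every $a_k$ is a multiple of $m^{-2}$ in $[-m,m]$, and $t,u,x$ are multiples of $2^{-m}$ in $(0,2^m]$. Then $\log|\cC_m|=O(m\log m)$. Put
\[
E_i=\sum_{1\le m\le1+(\log i)^{3/4}}\ \frac{2^{-m}}{|\cC_m|}\sum_{\chi\in\cC_m}E_i(\chi).
\]
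The LONA method (Levels based On Number of Alarms) rejects $\bbH_i$ when
\begin{equation}\label{rule}
q\,E_i\,\big(D(i-1)+1\big)\ge U_i.
\end{equation}
In the \emph{deterministic} version $U_i=1$. In the \emph{randomized} version the $U_i$ are IID uniform on $[0,1]$ and independent of the data.

\subsection{FDR control}

For $A\subset\mathbb R^n$, let $A^u$ be the set of points at sup-norm distance less than $u$ from $A$.

\begin{Def}
The noise is \emph{$\Psi$-concentrated} if $\P(Z_i\le0)\ge1/2$ for all $i$ and if, for all $n$, the law $\nu$ of $(Z_1,\dots,Z_n)$ satisfies
\begin{equation}\label{iso}
\nu(A^u)\ge\Psi\big(\Psi^{-1}(\nu(A))+u\big)\quad\text{for all Borel sets $A$ and all $u>0$.}
\end{equation}
\end{Def}

Suppose that each $Z_i$ has median zero and is a 1-Lipschitz function of a common standard normal vector. Then \eqref{iso} holds with $\Psi=\Phi$, by the Gaussian isoperimetric inequality \citep{borell,sudakov} applied to the preimage of $A$. In particular, \emph{every centered Gaussian sequence with variances at most 1 is $\Phi$-concentrated}, stationary or not.

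\begin{thm}[FDR control]\label{thm:fdr}
Suppose that the noise is $\Psi$-concentrated. For every real sequence $(\theta_i)$ and every finite delay, both versions of LONA satisfy
\[
\E\Big[\sup_{n\ge1}\fdp_n\Big]\le q.
\]
In the static case they satisfy $\fdr_n\le q$.
\end{thm}

\begin{rem}
Only $n^{o(1)}$ detectors are active by time $n$, so the first $n$ decisions take $n^{1+o(1)}$ operations. The sets $\cC_m$ are designed for asymptotic adaptation, and we make no claim about their power at moderate $n$. The proof of Theorem~\ref{thm:fdr} applies to any list of detectors fixed in advance, with weights summing to at most 1.
\end{rem}

\section{Models}\label{sec:models}

To study power, we let $n\to\infty$ with the delay and the law of the noise held fixed. Except in Section~\ref{sec:order}, the means follow the \emph{sparse mixture}: the $\theta_i$ are IID, independent of $Z$, and equal to $\mu$ with probability $\eps$ and to 0 otherwise. As in \citet{chen},
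\begin{equation}\label{param}
\eps=n^{-\beta},\qquad\mu=(\gamma r\log n)^{1/\gamma},
\end{equation}
where $\beta\in(0,1)$ and $r>0$ are fixed and $\gamma$ is the tail exponent of the noise. We write $s=n\eps$.

\subsection{The stationary normal model}

Here $\gamma=2$, and $(Z_i)_{i\in\mathbb Z}$ is a centered stationary Gaussian sequence with covariances $\rho_k=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(k\omega)f(\omega)\,d\omega$ and $\rho_0=1$. Define
\[
\sigma_d^2=\operatorname{Var}(Z_0\mid Z_j:\ j\le d,\ j\ne0).
\]
The prediction and interpolation formulas of Szeg\H{o} and Kolmogorov \citep[see][]{pourahmadi} state that
\begin{equation}\label{szego}
\sigma_0^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log f\Big),\qquad
\sigma_\infty^2=\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac1f\Big)^{-1},
\end{equation}
each being 0 if its integral diverges. We call the model \emph{regular} if $\sum_k|k\rho_k|<\infty$ and the continuous version of $f$ is positive. When $\sigma_d>0$ we also consider, in place of the value of $\mu$ in \eqref{param}, the \emph{critical window}
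\begin{equation}\label{window}
\mu=\sigma_d\,(\tau+b),\qquad\tau=\sqrt{2\beta\log n},\qquad b\in\mathbb R\text{ fixed}.
\end{equation}
In this model LONA is run with $\Psi=\Phi$.

\subsection{The generalized Gaussian linear model}

Let $(\xi_i)_{i\in\mathbb Z}$ be IID with density proportional to $\exp(-|x|^\gamma/\gamma)$, where $\gamma\ge1$. Let $(\psi_k)_{k\ge0}$ and $(\varphi_k)_{k\ge0}$ be summable sequences, inverse to each other for convolution, with $\psi_0=\varphi_0=1$. The noise is
\begin{equation}\label{linear}
Z_i=\sum_{k\ge0}\psi_k\xi_{i-k},\qquad\text{so that}\qquad\xi_i=\sum_{k\ge0}\varphi_kZ_{i-k}.
\end{equation}
This includes all causal invertible ARMA processes driven by $\xi$. In this model we define
\[
\sigma_d=\Big(\sum_{k=0}^d|\varphi_k|^\gamma\Big)^{-1/\gamma},
\]
and LONA is run with $\Psi=\Lambda_\kappa$ for any fixed $\kappa\ge8\|\psi\|_2$. The noise is then $\Psi$-concentrated (Lemma~\ref{lem:conc}), so Theorem~\ref{thm:fdr} applies. The statistician needs an upper bound on $\|\psi\|_2$, but does not need $\psi$ or $\gamma$.

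\section{Performance analysis}\label{sec:performance}

\subsection{A lower bound for all procedures}

The procedures in the next theorem may be randomized and may depend on $n$, $\eps$, $\mu$ and the law of the noise.

\begin{thm}[Lower bound]\label{thm:lower}
Consider the sparse mixture and any sequence of procedures with delay $d\in\{0,1,\dots,\infty\}$. In either model, if $r<\beta\sigma_d^\gamma$, then $\liminf\risk_n\ge1$. In the normal model with $\sigma_d>0$ and $\mu$ as in \eqref{window}, $\liminf\risk_n\ge\bar\Phi(b)$.
\end{thm}

\subsection{The performance of LONA}

The level $q$ may be fixed or may tend to zero, provided that
\begin{equation}\label{q}
\log(1/q)=o(\mu).
\end{equation}
For instance, $q=1/\log n$ is allowed. We consider two regimes:
\begin{itemize}
\item[(A)] either model, with $\mu$ as in \eqref{param} and $r>\beta\sigma_d^\gamma$;
\item[(B)] the regular normal model, with $\mu$ as in \eqref{window}.
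\end{itemize}

\begin{thm}[Performance bound for LONA]\label{thm:upper}
Consider the sparse mixture and either version of LONA, with delay $d\in\{0,1,\dots,\infty\}$ and $q$ satisfying \eqref{q}. Then $\fnr_n\to0$ in regime {\rm(A)}, and $\limsup\fnr_n\le\bar\Phi(b)$ in regime {\rm(B)}. If also $q\to0$, the risk tends to 0 in regime {\rm(A)} and to $\bar\Phi(b)$ in regime {\rm(B)}.
\end{thm}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the selection boundary with delay $d$ is
\[
r=\beta\sigma_d^\gamma.
\]
With \eqref{szego}, this gives the last two lines of the table in the Introduction. If $\log f$ is integrable and $f$ is not almost everywhere constant, Jensen's inequality gives $\sigma_\infty^2<\sigma_0^2<1$. For $\beta\sigma_\infty^2<r<\beta\sigma_0^2$, a static procedure then has vanishing risk, while no online procedure does asymptotically better than rejecting nothing. In the linear model there is such a gap whenever $\varphi_k\ne0$ for some $k\ge1$.

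\begin{rem}
For a Gaussian AR(1) sequence with correlation $\rho$, we have $\sigma_0^2=1-\rho^2$ and $\sigma_d^2=(1-\rho^2)/(1+\rho^2)$ for all $d\ge1$. One step of delay removes the entire cost. Next let $Z_i=(\xi_i-\xi_{i-1})/\sqrt2$ with $\xi$ standard normal, as happens when each treatment is compared with its predecessor. In this normal model $\sigma_d^2=1/(2d+2)$. The online boundary is $r=\beta/2$, static testing succeeds for every $r>0$, and no fixed delay closes the gap.
\end{rem}

\subsection{Arbitrary arrival order}\label{sec:order}

In the sparse mixture most signals are isolated. In general they may come in bursts and have unequal sizes, so that one signal masks another in the filtered sequence. This does not move the online boundary. Let $\Theta_n$ be the set of sequences $\theta$ with all $\theta_i\in\{0\}\cup[\mu,\infty)$ and $s/2\le|\cF_n|\le2s$.

\begin{thm}[Online minimax risk]\label{thm:minimax}
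Let $d=0$. In either model, with the infimum taken over all online procedures,
\[
\lim_{n\to\infty}\ \inf\ \sup_{\theta\in\Theta_n}\risk_n=
\begin{cases}
1&\text{if $\mu$ is as in \eqref{param} and }r<\beta\sigma_0^\gamma,\\
0&\text{in regime {\rm(A)}},\\
\bar\Phi(b)&\text{in regime {\rm(B)}}.
\end{cases}
\]
Randomized LONA attains these limits when $q\to0$ subject to \eqref{q}.
\end{thm}

For white noise, $\bar\Phi(b)$ is the static minimax risk found by \citet{acr}.

\subsection{The performance of existing methods}

\begin{prp}\label{prp:others}
Consider the sparse mixture in the normal model with $r<\beta$, and let $P_i=\bar\Phi(X_i)$.
\begin{itemize}
\item[(a)] BH applied to $P_1,\dots,P_n$, at any level, has $\liminf\risk_n\ge1$. So does any rule that rejects $\bbH_i$ when $P_i\le\alpha_i$, where $\alpha_i\ge0$ is a function of $P_1,\dots,P_{i-1}$ and $\sum_{i\le n}\alpha_i\le D(n)+1$.
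\item[(b)] Suppose that $1/f$ is integrable. Let a procedure based on $P_1,\dots,P_n$ have $\fdr_n\le q$ for every set of nulls and every joint law under which the null P-values satisfy $\P(P_i\le p)\le p$ for all $p\in[0,1]$. Then $\fnr_n\ge1-2q-o(1)$.
\end{itemize}
\end{prp}

Part (a) covers LORD and LOND as studied by \citet{chen}, whose levels sum to at most $q(D(n)+1)$. For $\beta\sigma_0^2<r<\beta$, online LONA therefore has vanishing risk while static BH fails. Part (b) shows that some assumption on the joint law, such as \eqref{iso}, is needed to combine FDR control with this gain.

\section{Proofs}\label{sec:proofs}

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. In the asymptotic arguments $n$ is taken large enough.

\subsection{Proof of Theorem~\ref{thm:fdr}}

Fix $\theta$, $n$ and a detector $\chi=(a,t,u,x)$. We first show that
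\begin{equation}\label{compound}
\sum_{i\le n:\ \theta_i\le0}\E[E_i(\chi)]\le1.
\end{equation}
The variables $Y^a_1,\dots,Y^a_n$ are functions of a finite noise vector $z$, and each is $\|a\|$-Lipschitz for the sup norm. Let $t'=t+u\|a\|$. Define two functions of $z$: let $g_i=E_i(\chi)/K(u,x)$, and let $w_i=\lambda(N_i^a(t'))$ if $Y_i^a\ge t'$ and $w_i=0$ otherwise. The nonzero terms among $w_1,\dots,w_n$ are $\lambda(1),\lambda(2),\dots$ in this order. Hence $\sum_iw_i\le1$ for every $z$.

Suppose that $g_i(z)>0$ and $\|z'-z\|_\infty<u$. Then $Y_i^a(z')\ge t'$. Also, every $j$ with $Y_j^a(z')\ge t'$ has $Y_j^a(z)\ge t$. Since $\lambda$ is decreasing, it follows that
\begin{equation}\label{margin}
w_i(z')\ge g_i(z).
\end{equation}

Now let $\theta_i\le0$ and $y>0$, and put $A=\{g_i>y\}$. By \eqref{margin}, $A^u\subset\{w_i>y\}$. On $A$ we have $z_i\ge x$. Applying \eqref{iso} to the half-space $\{z_i\le0\}$ gives $\P(Z_i\ge x)\le\Psi(-x)$. So if $\nu(A)>0$, then $v=\Psi^{-1}(\nu(A))\le-x$. Because $\Psi$ is log-concave, $\Psi(v+u)/\Psi(v)$ is nonincreasing in $v$. Therefore
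\[
\P(w_i>y)\ge\Psi(v+u)\ge K(u,x)\,\Psi(v)=K(u,x)\P(g_i>y).
\]
The inequality between the two ends is trivial if $\nu(A)=0$. Integrating over $y$ gives $\E[E_i(\chi)]\le\E[w_i]$, and summing over $i$ proves \eqref{compound}.

The weights of the detectors sum to at most 1, so $\sum_{i:\theta_i\le0}\E[E_i]\le1$. If $\bbH_i$ is rejected and $n\ge i$, then $D(n)\ge D(i-1)+1$. Hence, for all $n$,
\[
\fdp_n\le\sum_{i:\ \theta_i\le0}\frac{\IND{\bbH_i\text{ is rejected}}}{D(i-1)+1},
\]
where the sum runs over all tested nulls. By \eqref{rule}, given the data and $U_1,\dots,U_{i-1}$, the $i$-th term has expectation at most $qE_i$, in both versions. This proves the theorem. \qed

\begin{lem}\label{lem:conc}
The noise \eqref{linear} is $\Lambda_\kappa$-concentrated if $\kappa\ge8\|\psi\|_2$.
\end{lem}

\begin{proof}
We use the theorem of \citet{bobkov} in its integrated form. Let a law on $\mathbb R$ have density $g$ and distribution function $F$, and let $h=\operatorname{ess\,inf}\,g/\min(F,1-F)$. Under any finite power of this law, the Euclidean $u$-neighborhood of a set of measure $p$ has measure at least $\Lambda_1(\Lambda_1^{-1}(p)+hu/(2\sqrt6))$.

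The density of $\xi_0$ is symmetric and log-concave, so
\[
h=2g(0)=\frac{\gamma^{-1/\gamma}}{\Gamma(1+1/\gamma)}\ge e^{-1/e}>\frac{2\sqrt6}{8}.
\]
Truncate the first sum in \eqref{linear} at $k=L$. Each truncated variable $Z_i^L$ is a $\|\psi\|_2$-Lipschitz function of finitely many innovations, so $Z^L$ satisfies \eqref{iso} with $\Psi=\Lambda_\kappa$. For $0<2\delta<u$, let $e_L=\P(\max_{i\le n}|Z_i^L-Z_i|\ge\delta)$, which tends to 0. If $\nu(A)>e_L$, applying \eqref{iso} for $Z^L$ to $A^\delta$ gives
\[
\nu(A^u)\ge\Psi\big(\Psi^{-1}(\nu(A)-e_L)+u-2\delta\big)-e_L.
\]
Let $L\to\infty$ and then $\delta\to0$. Finally, $\P(Z_i\le0)\ge1/2$ by symmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In the sparse mixture $\E\big||\cF_n|/s-1\big|\to0$. Also, $\fnp_n$ differs from $1-|\cR_n\cap\cF_n|/s$ by at most $\big||\cF_n|/s-1\big|$. Fix $C_0>1$. If $D(n)>C_0s$, then $\fdp_n\ge1-|\cF_n|/(C_0s)$. Using the FDP on this event and the FNP on its complement, we obtain for every procedure
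\begin{equation}\label{truncate}
\risk_n\ge1-\frac1{C_0}-\frac1s\E\big[|\cR_n\cap\cF_n|\,\IND{D(n)\le C_0s}\big]-o(1).
\end{equation}
Let $\cR'$ consist of the $\lfloor C_0s\rfloor$ smallest elements of $\cR_n$, or all of them if there are fewer. This is again a procedure with delay $d$, and the expectation in \eqref{truncate} is at most $\E|\cR'\cap\cF_n|$.

Let $\ell=1/(\eps\log n)$. Fix $i\le n$ and condition on $(\theta_j)_{j\ne i}$ and on the random numbers of the procedure. In each model we shall realize the decision on $\bbH_i$ as a test between two laws, corresponding to $\theta_i=0$ and $\theta_i=\mu$. Let $L$ be their likelihood ratio, and let $\pi_n$ be the probability that $L>\ell$ under the second law. It will not depend on $i$ or on the conditioning. Then
\[
\P(i\in\cR'\mid\theta_i=\mu)\le\pi_n+\ell\,\P(i\in\cR'\mid\theta_i=0).
\]
Multiplying by $\eps$ and summing over $i$ gives
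\[
\E|\cR'\cap\cF_n|\le s\pi_n+\frac{\eps\ell}{1-\eps}\,C_0s=s\,(\pi_n+o(1)).
\]
As $C_0$ is arbitrary, $\liminf\risk_n\ge1-\limsup\pi_n$. It remains to evaluate $\pi_n$.

\paragraph{Normal model.} Both cases of the theorem have $\sigma_d>0$. Condition also on $Z_j$ for $j\le i+d$, $j\ne i$. The decision is then a function of $X_i$, which is normal with variance $\sigma_d^2$ and has its mean shifted by $\theta_i$. Under the second law $\log L$ is normal with mean $\Delta^2/2$ and variance $\Delta^2$, where $\Delta=\mu/\sigma_d$. Since $\log\ell=\tau^2/2-\log\log n$,
\[
\pi_n=\Phi\Big(\frac{\Delta^2-\tau^2}{2\Delta}+o(1)\Big).
\]
This tends to 0 if $r<\beta\sigma_d^2$, and to $\Phi(b)$ under \eqref{window}.

\paragraph{Linear model.} Let $d'=d$ if $d$ is finite and $d'=n$ otherwise. Add $\mu\varphi_k$ to $\xi_{i+k}$ for $0\le k\le d'$. Since $\psi$ and $\varphi$ are inverse, this adds $\mu$ to $Z_i$ and leaves the other $Z_j$ with $j\le i+d'$ unchanged. So we may take the two laws to be those of the original and the shifted innovations. Under the second, $\log L$ is distributed as
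\[
S=\frac1\gamma\sum_{k=0}^{d'}\big(|\xi_k+\mu\varphi_k|^\gamma-|\xi_k|^\gamma\big).
\]
If $\gamma=1$, then $S\le r\sigma_d^{-1}\log n$. If $\gamma>1$, fix $\delta>0$. Treating $|y|\le\delta|h|$ and $|y|>\delta|h|$ separately gives
\[
|y+h|^\gamma-|y|^\gamma\le(1+\delta)^\gamma|h|^\gamma+\gamma(1+1/\delta)^{\gamma-1}|h||y|^{\gamma-1}.
\]
As $\varphi$ is summable, $S\le(1+\delta)^\gamma r\sigma_d^{-\gamma}\log n+O_P(\mu)$, and $\mu=o(\log n)$. Since $\log\ell\sim\beta\log n$, in both cases $r<\beta\sigma_d^\gamma$ implies $\pi_n\to0$. \qed

\subsection{An oracle detector}

For a filter $a$, write $Z_j^a=\sum_ka_kZ_{j-k}$. In both models $\E\exp(c|Z_0|^\gamma)<\infty$ for some $c>0$; in the linear model this follows from Jensen's inequality and the summability of $\psi$. A second application of Jensen's inequality gives, for all filters $a$ and all $y>0$,
\begin{equation}\label{tail}
\P(|Z_0^a|\ge y)\le C\exp\big(-c\,(y/\|a\|)^\gamma\big).
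\end{equation}
From now on $m=\lceil\mu^{2/3}\rceil$, so that $m\log m=o(\mu)$ and $\mu=o(m^2)$.

\begin{lem}\label{lem:oracle}
In regime {\rm(A)}, and in regime {\rm(B)} for any fixed $\eta>0$, there are a constant $c_1>0$ and detectors $(a,t,u,x)\in\cC_m$ such that $a_0=1$, $\|a\|=O(1)$, $u\le\mu/8$, $x=\mu/2+o(1)$, and
\[
\P(Z_0^a\ge t)\le\eps,\qquad\log K(u,x)\ge c_1\mu.
\]
Moreover, $p_n=\P(\mu+Z_0^a\ge t+2u\|a\|)$ satisfies $p_n\ge1-n^{-c}$ in regime {\rm(A)}, and $p_n\to\Phi(b-\eta)$ in regime {\rm(B)}.
\end{lem}

\begin{proof}
In each regime we choose a filter $a^*$ with $a_0^*=1$ that does not depend on $n$. We obtain $a$ by truncating it to $|k|\le m$ and rounding to the nearest multiples of $m^{-2}$. Then $a_0=1$ and
\begin{equation}\label{round}
\|a-a^*\|\le\sum_{|k|>m}|a_k^*|+\frac{2m+1}{m^2}\to0.
\end{equation}
We take $x=\mu/2$. This value, and those given below for $t$ and $u$, are rounded up to multiples of $2^{-m}$. For $u\le x$, we have $\log K(u,x)=u/\kappa$ if $\Psi=\Lambda_\kappa$. If $\Psi=\Phi$, a change of variable in the normal integral gives $\log K(u,x)\ge ux-u^2/2\ge ux/2$.

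\emph{Regime (A).} We claim that $a^*$ and $\eta\in(0,1/10)$ can be chosen so that
\begin{equation}\label{ideal}
\P\big(Z_0^{a^*}\ge(1-5\eta)\mu\big)=o(\eps).
\end{equation}
In the normal model, $\sigma_d^2$ is the infimum of $\operatorname{Var}(Z_0^{a^*})$ over finitely supported filters with $a_0^*=1$. Choose one with variance less than $r/\beta$. Then \eqref{ideal} holds for small $\eta$.

In the linear model, choose a finite $d'\le d$ with $r>\beta\sigma_{d'}^\gamma$. Using \eqref{linear}, define $a^*$ by
\[
Z_0^{a^*}=\sigma_{d'}^\gamma\sum_{l=0}^{d'}\operatorname{sign}(\varphi_l)\,|\varphi_l|^{\gamma-1}\xi_l,
\]
with $\operatorname{sign}(0)=0$. The coefficient of $Z_0$ in $\xi_l$ is $\varphi_l$, so $a_0^*=1$. H\"older's inequality gives $|Z_0^{a^*}|^\gamma\le\sigma_{d'}^\gamma\sum_{l=0}^{d'}|\xi_l|^\gamma$. The variable $\sum_{l=0}^{d'}|\xi_l|^\gamma/\gamma$ has a Gamma distribution with unit scale. So the probability in \eqref{ideal} is at most $n^{-(1-5\eta)^\gamma r/\sigma_{d'}^\gamma+o(1)}$, and the claim holds for small $\eta$.

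By \eqref{tail} and \eqref{round}, $\P(|Z_0^{a-a^*}|\ge\eta\mu)=o(\eps)$. Take $t=(1-4\eta)\mu$ and $u=\eta\mu/\|a\|$. Then $\P(Z_0^a\ge t)=o(\eps)$, and $c\mu\le u\le\mu/8$, which gives the bound on $K$. Finally $t+2u\|a\|\le(1-\eta)\mu$, so \eqref{tail} gives $p_n\ge1-n^{-c}$.

\emph{Regime (B).} A regular sequence has a representation \eqref{linear} with IID $N(0,\sigma_0^2)$ innovations and $\sum_kk(|\psi_k|+|\varphi_k|)<\infty$; see \citet{baxter} or \citet[Section~3.8]{brillinger}. Define $a^*$ by
\[
Z_0^{a^*}=\sum_{l=0}^d\varphi_l\xi_l\Big/\sum_{l=0}^d\varphi_l^2.
\]
Then $a_0^*=1$ and $\sum_k|ka_k^*|<\infty$. For $j\le d$, the covariance of $Z_0^{a^*}$ and $Z_j$ is proportional to $\sum_{0\le l\le j}\varphi_l\psi_{j-l}=\IND{j=0}$. Thus $Z_0^{a^*}$ is the residual of $Z_0$ given $(Z_j:j\le d,\ j\ne0)$, a classical fact \citep[see][]{nakazi}. It has variance $\sigma_d^2>0$ and is uncorrelated with $Z_0^{a-a^*}$. The bound in \eqref{round} is now $O(1/m)$, so
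\[
v^2:=\operatorname{Var}(Z_0^a)=\sigma_d^2+O(m^{-2}),\qquad v\tau=\sigma_d\tau+o(1).
\]
Take $t=v\tau$ and $u=\eta\sigma_d/(2\|a\|)$. Then $\P(Z_0^a\ge t)\le e^{-\tau^2/2}=\eps$ and $\log K\ge ux/2\ge c_1\mu$. Finally $(\mu-t-2u\|a\|)/v\to b-\eta$, which gives the limit of $p_n$.
\end{proof}

Put $G=\exp(c_1\mu/2)$ and $i_0=n^{\min(\beta,1-\beta)/2}$. Note that $G$ grows faster than every power of $\log n$. Fix an integer $M\ge1$, and let $(a',t',u,x)\in\cC_{Mm}$ have the same $u$ and $x$ as in Lemma~\ref{lem:oracle}. For $i_0\le i\le n$, this detector appears in $E_i$, since $Mm=O((\log n)^{2/3})$. Its weight is $\exp(-O(m\log m))=e^{-o(\mu)}$. Also, $q\lambda(k)\ge e^{-o(\mu)}/k$ uniformly for $k\le n$, by \eqref{q}. Therefore, for all such $i$ and all such detectors,
\begin{equation}\label{gain}
X_i\ge x\ \text{ and }\ Y_i^{a'}\ge t'+2u\|a'\|\qquad\Longrightarrow\qquad qE_i\ge G\big/N_i^{a'}(t').
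\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the detector of Lemma~\ref{lem:oracle} and write $N_i=N_i^a(t)$. Call a signal $j$ \emph{good} if
\begin{itemize}
\item[(i)] there is no other signal within distance $m$ of $j$,
\item[(ii)] $\mu+Z_j\ge x$, and
\item[(iii)] $\mu+Z_j^a\ge t+2u\|a\|$.
\end{itemize}
Let $S_i$ be the number of good signals in $[i]$. We show that, with probability tending to 1, all good signals in $[n]$ are rejected.

Since $(i_0+m)\eps\to0$, we may work on the event that $\cF_n\subset[i_0,n-m]$. A good signal $i\le n$ then has $Y_i^a=\mu+Z_i^a$, so \eqref{gain} gives $qE_i\ge G/N_i$. It remains to compare $N_i$ with $S_i$. Let $H=G^{1/3}$, and let $I$ consist of $n$ and the powers of 2 in $[n]$.

\paragraph{The number of alarms.} Apart from at most $2m$ indices at the ends of the sample, $Y_j^a=Z_j^a$ unless there is a signal within distance $m$ of $j$. Hence
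\[
\E[N_i]\le2m+(2m+1)i\eps+i\eps\le(2m+2)(1+i\eps).
\]
By Markov's inequality, $N_i\le H(1+i\eps)$ for all $i\in I$, except with probability $O(m\log n/H)=o(1)$. By monotonicity we then have
\begin{equation}\label{alarms}
N_i\le2H(1+i\eps)\quad\text{for all }i\le n.
\end{equation}

\paragraph{The number of good signals.} In regime (A), call every signal a \emph{candidate} and put $p=1$. In regime (B), call a signal a candidate if it satisfies (iii), and put $p=p_n$. In both cases $p$ is bounded away from 0, and the number of candidates in $[i]$ has mean $pi\eps$.

Its variance is at most $Ci\eps$. This is clear in regime (A). In regime (B), the indicators at $j\ne k$ have covariance at most $\eps^2|\operatorname{Corr}(Z_j^a,Z_k^a)|$, because the maximal correlation of a normal pair is the absolute value of its correlation. These absolute correlations have a sum over $k$ of at most $\|a\|^2\sum_k|\rho_k|/\sigma_d^2=O(1)$.

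By \eqref{tail} and Lemma~\ref{lem:oracle}, the expected number of candidates in $[i]$ that are not good is at most $i\eps\,(2m\eps+Cn^{-c})$, which is $O(i\eps n^{-c})$. Apply Chebyshev's inequality to the candidates and Markov's inequality to those that are not good. We get $S_i\ge pi\eps/2$ for all $i\in I$ with $i\eps\ge H$, except with probability $O((H^{-1}+n^{-c})\log n)=o(1)$. By monotonicity we then have
\begin{equation}\label{good}
i\eps\le2H+4S_i/p\quad\text{for all }i\le n.
\end{equation}

\paragraph{Conclusion.} If $i$ is good, then $S_i\ge1$, so \eqref{alarms} and \eqref{good} give $N_i\le CH^2S_i\le GS_i$. If all earlier good signals were rejected, then $D(i-1)+1\ge S_i$, and
\[
qE_i\,\big(D(i-1)+1\big)\ge GS_i/N_i\ge1\ge U_i.
\]
By induction, all good signals in $[n]$ are rejected. Hence
\[
\fnr_n\le1-\E[S_n]/s+o(1)=1-p+o(1).
\]
In regime (B), let $\eta\to0$. The statements on the risk follow from Theorem~\ref{thm:fdr}, applied conditionally on $\theta$, and from Theorem~\ref{thm:lower}. \qed

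\subsection{Proof of Theorem~\ref{thm:minimax}}

The sparse mixture gives $\Theta_n$ probability $1-o(1)$, so the lower bounds follow from Theorem~\ref{thm:lower}. By Theorem~\ref{thm:fdr}, the risk of LONA is at most $q+\fnr_n\le q+1$. It remains to bound the FNR of randomized LONA in regimes (A) and (B), uniformly over $\Theta_n$. The following lemma deals with long bursts.

\begin{lem}\label{lem:average}
There is an integer $M\ge2$ such that, for all large $n$ and all distinct $j_1,\dots,j_M$,
\[
\P\big(Z_{j_1}+\dots+Z_{j_M}\ge M\mu/4\big)\le\eps.
\]
\end{lem}

\begin{proof}
In the normal model, the variance of the average of the $Z_{j_l}$ is at most the mean of the $M$ largest terms of $(|\rho_k|)_{k\in\mathbb Z}$. This tends to 0 as $M\to\infty$, by the Riemann--Lebesgue lemma. Since $\mu^2\ge c\log n$, the claim follows.

In the linear model, let $B=\sum_k|\psi_k|$. The sum equals $\sum_kh_k\xi_k$, where $|h_k|\le B$ and $\sum_k|h_k|\le MB$. The function $Q(y)=\log\E e^{y\xi_0}$ is even, convex and zero at 0, so $\sum_kQ(yh_k/B)\le MQ(y)$. With $z=\mu/(4B)$, Chernoff's bound shows that the probability is at most $\exp(M(Q(y)-yz))$ for all $y>0$. Take $y=z^{\gamma-1}/2$. By convexity, $y(w-z)\le(|w|^\gamma-z^\gamma)/(2\gamma)$ for all real $w$. Hence $Q(y)-yz\le C-z^\gamma/(2\gamma)\le-c\log n$, where $c$ does not depend on $M$. It suffices to take $M\ge\beta/c$.
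\end{proof}

Fix $\theta\in\Theta_n$ and let $(a,t,u,x)$ be as in Lemma~\ref{lem:oracle}. There are at most $i_0=o(s)$ signals before $i_0$, and we ignore them. To each signal $i\in[i_0,n]$ we attach a detector $(a',t',u,x)\in\cC_{Mm}$ that depends on $\theta$ but not on the noise. Put $j_1=i$, and let $j_{l+1}$ be the latest signal in $[j_l-m,j_l-1]$, as long as there is one.

\paragraph{Case 1: the chain stops at $j_l$ with $l<M$.} Let $a'_k=a_{k-(i-j_l)}$ and $t'=t$. There is no signal in the $m$ positions before $j_l$, so $Y_i^{a'}=\theta_{j_l}+Z_{j_l}^a$. This is at least $t'+2u\|a'\|$ with probability at least $p_n$.

\paragraph{Case 2: the chain reaches $j_M$.} Let $a'$ equal $1/M$ at the lags $i-j_1,\dots,i-j_M$ and 0 elsewhere. Let $t'$ be $\mu/4$, rounded up to a multiple of $2^{-m}$. Then $Y_i^{a'}\ge\mu+Z_i^{a'}$, while $t'+2u\|a'\|\le\mu/2+o(1)$. By \eqref{tail}, $Y_i^{a'}\ge t'+2u\|a'\|$ with probability $1-o(1)$.

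\medskip
In both cases $\P(X_i\ge x)=1-o(1)$, and $\P(Z_0^{a'}\ge t')\le\eps$ by Lemma~\ref{lem:oracle} or Lemma~\ref{lem:average}. Counting alarms as before,
\[
\E\big[N_n^{a'}(t')\big]\le Mm+2s(Mm+1)+s=O(ms).
\]
So $N_n^{a'}(t')\le s\sqrt G$ with probability $1-o(1)$. Call a signal $i\in[i_0,n]$ \emph{visible} if $qE_i\ge\sqrt G/s$. By \eqref{gain}, each such signal is visible with probability at least $p_n-o(1)$, uniformly in $i$ and $\theta$.

Now condition on the data, which determine the visible signals, and go through these in order. If $k$ of them have been rejected so far, \eqref{rule} rejects the next with conditional probability at least $\min\{1,(k+1)\sqrt G/s\}$. The expected number of visible signals missed while this count equals $k$ is thus at most $s/((k+1)\sqrt G)$. Summing over $k$, the expected number of missed visible signals is at most
\[
\frac{s\,(1+\log(2s))}{\sqrt G}=o(s).
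\]
Since $|\cF_n|\ge s/2$, we get $\sup_{\Theta_n}\fnr_n\le1-p_n+o(1)$. This tends to 0 in regime (A). In regime (B), let $\eta\to0$. \qed

\subsection{Proof of Proposition~\ref{prp:others}}

Fix $r'\in(r,\beta)$ and let $p_0=n^{-r'}$. Then $\eps=o(p_0)$. Also $\bar\Phi^{-1}(p_0)-\mu\to\infty$, so
\begin{equation}\label{weak}
\P(P_i\le p_0\mid\theta_i=\mu)\to0.
\end{equation}

\paragraph{Part (a).} It suffices to show that the expectation in \eqref{truncate} is $o(s)$ for each $C_0$. When $D(n)\le C_0s$, the P-values rejected by BH are at most $C_0\eps\le p_0$, and \eqref{weak} applies. For the online rules, let
\[
J=\Big\{i\le n:\ \alpha_i>p_0,\ \sum_{j\le i}\alpha_j\le C_0s+1\Big\}.
\]
When $D(n)\le C_0s$, every rejected index has $P_i\le p_0$ or lies in $J$. Now $|J|\le(C_0s+1)/p_0=o(n)$, and the event $\{i\in J\}$ is independent of $\theta_i$. So $\E|J\cap\cF_n|=\eps\E|J|=o(s)$, which together with \eqref{weak} gives the claim.

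\paragraph{Part (b).} We show that most signals can be presented to the procedure as nulls. Fix $\delta\in(0,1)$. Let $B_j$ be the indicator of the event
\[
\{\theta_j=0,\ P_j\ge1-\delta\}\cup\{\theta_j=\mu,\ P_j\ge p_0\}.
\]
Put $B=(B_1,\dots,B_n)$ and
\[
\cN=\{j\le n:\ B_j=1,\ \P(\theta_j=\mu\mid B)\le p_0\}.
\]
For $j\in\cN$, the probability $\P(P_j\le p\mid B)$ is 0 if $p<p_0$, and is at most $p_0$ if $p<1-\delta$. So it is at most $p/(1-\delta)$ for all $p$. Mix the conditional law of the P-values given $B$ with the point mass at $(1,\dots,1)$, using weights $1-\delta$ and $\delta$. Under this mixture the P-values indexed by $\cN$ are valid null P-values. The assumption on the procedure therefore gives
\[
\E\big[|\cR_n\cap\cN|/|\cR_n|\big]\le q/(1-\delta).
\]
Applied conditionally on $\theta$, the assumption also gives $\fdr_n\le q$. With $\mathcal M=\cF_n\setminus\cN$, it follows that
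\begin{equation}\label{disguise}
\E\big[|\cR_n\setminus\mathcal M|/|\cR_n|\big]\le2q/(1-\delta).
\end{equation}

Next we show that $\E|\mathcal M|=o(s)$. Let $B_{-j}=(B_k)_{k\ne j}$ and
\[
W_j=\P\big(Z_j\le\Phi^{-1}(\delta)\mid Z_k:\ k\ne j\big),\qquad V_j=\E[W_j\mid B_{-j}].
\]
Since $\sigma_\infty>0$, the variable $W_j$ is almost surely positive, and its law does not depend on $j$ or $n$. The conditional Markov inequality gives $\P(V_j\le y)\le2\P(W_j\le2y)$, which tends to 0 as $y\to0$. Because $\theta_j$ is independent of $(Z,B_{-j})$, Bayes' formula gives
\[
\P(\theta_j=\mu\mid B)\le\frac{\eps}{(1-\eps)V_j}\quad\text{on }\{B_j=1\}.
\]
As $V_j$ is independent of $\theta_j$ and $\eps=o(p_0)$, this and \eqref{weak} show that $\P(j\notin\cN\mid\theta_j=\mu)\to0$, uniformly in $j$. So $\E|\mathcal M|=o(s)$.

If $D(n)\ge\delta s$ and $|\mathcal M|\le\delta^2s$, the ratio in \eqref{disguise} is at least $1-\delta$. Hence $\P(D(n)\ge\delta s)\le2q/(1-\delta)^2+o(1)$, and
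\[
\fnr_n\ge1-\delta-\frac{2q}{(1-\delta)^2}-o(1).
\]
Since $\delta$ is arbitrary, the proof is complete. \qed

\end{document}
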